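\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\DeclareMathOperator{\conv}{conv}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rl}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{On the limits of compact nonlinear forms\\ for disjunctions of generalized cross polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\D$ be the convex hull associated with a disjunction of $n+1$ generalized cross polytopes in $\R^d$. For $n=1$, Qu and Lee express all vertical facets of $\D$ by $d$ convex inequalities with absolute values. We show that this compact form does not extend to general $n$, even approximately, and even if arbitrary convex atoms may be nested to any depth under the composition rule of disciplined convex programming. Let $\nu:=\min\{n,d\}$, let $w$ bound the number of arguments of an atom, and let $q$ be the number of additional variables. For every fixed $\rho\geq 1$ there is a $c>0$ such that, if $w+q\leq c\nu$, approximating $\D$ within the factor $\rho$ takes at least $\binom{n+d}{n}^{c}$ atoms in the worst case. This is optimal up to the value of $c$. For growing $\rho$, we prove a worst-case bound of $2^{\Omega(\nu/\rho)}$ if $w+q$ is at most a small constant times $\nu/(\rho\log 2\rho)$. For $n=d$, this exponent is optimal up to a factor $O(\log 2\rho)$, apart from a factor $d$ in the size.
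\end{abstract}

\section{Introduction}

A generalized cross polytope in $\R^d$ has $2^d$ facets, but it is the solution set of one convex inequality $\sum_i a_i|x_i|\leq 1$. Qu and Lee \cite{QL1} study the convex hull $\D$ of a disjunction of $n+1$ such polytopes, in the space of $x$ and the indicator variables. For $n=1$, they find that its exponentially many vertical facets collapse to $d$ inequalities with absolute values. For $n>1$, they give polynomially many valid inequalities of the same kind, and they pass them in this form to the modeling system \texttt{CVXPY}. Their sequel \cite{QL2} completes the description, but for generic data it needs $\binom{n+d-1}{n}$ inequalities with absolute values.

The gain for $n=1$ comes from admitting one nonlinear function. A modeling system offers many more, and it lets us nest them and reuse subexpressions. So we ask whether a richer nonlinear form restores a compact description for general $n$. Counting facets cannot answer this, because nesting can save a further exponential factor (Example~\ref{ex:star}). Extension complexity cannot answer it either, because $\D$ has a linear extended formulation of size $O(nd)$. We prove that the answer is no, for every library of convex atoms having few arguments, unless many variables are added.

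\medskip
\noindent{\bf Organization and Contributions.}
In \S\ref{sec:def}, we define ``nested formulations'', their size, their arity $w$, their number $q$ of additional variables, and their gap. In \S\ref{sec:prior}, we review known results and derive the upper bound against which we compare. In \S\ref{sec:main}, we prove three worst-case lower bounds on the size. Below, $\nu:=\min\{n,d\}$, and $c$ is a small positive constant.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item Gap $\rho$ requires size $2^{c\nu/\rho}$ if $w+q\leq c\nu/(\rho\log 2\rho)$ (Theorem~\ref{thm:gap}). So for $n=d$ and bounded $w+q$, polynomial size leaves a gap of $\Omega(d/\log d)$, whereas $d$ one-coordinate inequalities already have gap at most $d$.
\item An exact description requires size $2^{c\nu}$ if $w+q\leq c\nu$, even when all coefficients are $1$ or $2$ (Theorem~\ref{thm:small}).
\item Any fixed gap $\rho$ requires size $\binom{n+d}{n}^{c}$ if $w+q\leq c\nu$, where now $c$ depends on $\rho$ (Theorem~\ref{thm:tight}). So in this model, the worst-case size of the description in \cite{QL2} is optimal up to a fixed power, however $n$ compares with $d$.
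\end{itemize}
In \S\ref{sec:outlook}, we list some open questions. Appendices \ref{app:exp} and \ref{app:game} contain the proofs of two standard lemmas.

\medskip
\noindent{\bf Terminology and notation.}
We write $[d]:=\{1,\ldots,d\}$, $N_0:=\{0,\ldots,n\}$, and $x(S):=\sum_{i\in S}x_i$. Logarithms have base $2$. In a graph $\Gamma$, the set of neighbors of $S$ is $\Gamma(S)$. We use the following standard bound for hyperplane arrangements (see \cite[Chapter 6]{Mat}). Consider at most $F$ affine functions on a real vector space of dimension at most $r$, where $1\leq r\leq F$. At each point, record which of the functions are positive. The number of different records, which we call \emph{patterns}, is at most
\begin{equation}\label{eq:patterns}
\textstyle\sum_{0\leq j\leq r}\binom{F}{j}\leq (eF/r)^r .
\end{equation}

\section{Definitions and an elementary result}\label{sec:def}

For $k\in N_0$ and $a^k\in\R^d_{++}$, let $\Po_k:=\{x\in\R^d: \sum_{i}a^k_i|x_i|\leq 1\}$. To the indicator variables $z_1,\ldots,z_n$ of \cite{QL1} we adjoin $z_0:=1-\sum_{k\geq1} z_k$. Thus we work in the hyperplane
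$\mathcal{H}:=\{(x,z)\in\R^d\times\R^{N_0}: z(N_0)=1\}$.
We identify an affine function on $\mathcal H$ with its linear extension to $\R^d\times\R^{N_0}$. With $\e_i$ and $\e_k$ denoting unit vectors, let
\[
\D:=\conv\textstyle\bigcup_{k\in N_0}(\Po_k\times\{\e_k\}),\qquad
o_k:=(0,\e_k),\qquad p_{ki}:=(\e_i/a^k_i,\ \e_k).
\]
Checking extreme points shows that, for each $\alpha\in\R^d_+$, all points of $\D$ satisfy
\begin{equation}\label{eq:support}
\sum_{i\in[d]}\alpha_i|x_i|\leq\sum_{k\in N_0}\Big(\max_{i\in[d]}\frac{\alpha_i}{a^k_i}\Big)z_k .
\end{equation}

A \emph{nested formulation} of \emph{size} $s\geq1$ and \emph{arity} $w\geq 1$, with $q\geq0$ \emph{additional variables} $y\in\R^q$, consists of a set $C\subseteq[s]$ and functions $f_1,\ldots,f_s:\mathcal H\times\R^q\to\R\cup\{+\infty\}$ of the form
\[
f_v=\varphi_v(g_{v1},\ldots,g_{vw_v}),\qquad w_v\leq w .
\]
Each \emph{argument} $g_{vj}$ is either an affine function of $(x,z,y)$ or a function $f_u$ with $u<v$. The \emph{atom} $\varphi_v:\R^{w_v}\to\R\cup\{+\infty\}$ is any convex function that is nondecreasing in the arguments of the second kind. If an argument is $+\infty$, then so is $f_v$. A point $(x,z,y)$ is \emph{feasible} if $z\geq0$, every $f_v$ is finite there, and $f_v(x,z,y)\leq0$ for $v\in C$.

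Let $\Rl\subseteq\mathcal H$ be the projection of the feasible set. The formulation has \emph{gap at most $\rho$} if
\[
\D\subseteq\Rl,\qquad\text{and}\qquad (x/\rho,z)\in\D\ \text{ for all }(x,z)\in\Rl .
\]
Gap at most $1$ means that $\Rl=\D$.

The condition on the atoms is the composition rule of disciplined convex programming \cite{GBY}, with concave expressions represented by their negatives. Sums, maxima, $p$-norms and log-sum-exp of $r$ terms split into $O(r)$ atoms of arity $2$. We do not restrict the depth, the coefficients, or the reuse of subexpressions, and an affine argument may involve all of the variables. An atom may itself be the value of an arbitrarily large convex program. In particular, the variables that a modeling system creates in order to implement its atoms do not count toward $q$.

When all $a^k_i\in\{1,2\}$, there is a simple membership test for $\D$. Consider the bipartite network having an uncapacitated arc from $i$ to $k$ whenever $a^k_i=1$. Let $\Phi(|x|,z)$ be its maximum flow value when node $i$ can send $|x_i|$ and node $k$ can receive $z_k$.

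\begin{proposition}\label{prop:flow}
Suppose that all $a^k_i\in\{1,2\}$. A point $(x,z)\in\mathcal H$ with $z\geq 0$ is in $\D$ if and only if $2\|x\|_1-\Phi(|x|,z)\leq1$.
\end{proposition}

\begin{proof}
The point is in $\D$ exactly when $x\in\sum_kz_k\Po_k$. This holds exactly when some $y\geq0$ has $\sum_ky_{ki}=|x_i|$ for all $i$ and $\sum_ia^k_iy_{ki}\leq z_k$ for all $k$. The restriction of such a $y$ to the arcs is a flow, so summing over $k$ gives the inequality. Conversely, start from a maximum flow. The remaining supply $\|x\|_1-\Phi$ uses at most two units of capacity per unit, wherever it is put. So it fits into the remaining capacity $1-\Phi$.
\end{proof}

\begin{example}\label{ex:star}
Let $n=d$, let $a^k_i:=1$ if $k\in\{0,i\}$, and let $a^k_i:=2$ otherwise. For each nonempty $S\subseteq[d]$, the inequality $\|x\|_1+\sum_{i\in S}|x_i|\leq 1+z_0+z(S)$ is of type \eqref{eq:support}. The pairs $(k,i)$ attaining the maxima in \eqref{eq:support} form a connected graph, so it describes facets of $\D$, by \cite[Theorem 6]{QL2}. Hence at least $2^d-1$ inequalities of type \eqref{eq:support} are needed. But by Proposition~\ref{prop:flow}, $\D$ is described by $z\geq 0$ and
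\[
\|x\|_1+\max\Big\{0,\ -z_0+\textstyle\sum_{i\in[d]}\max\{0,|x_i|-z_i\}\Big\}\leq1,
\]
which is a nested formulation of size $O(d)$, with $w=2$ and $q=0$.\hfill$\clubsuit$
\end{example}

\section{Prior Results}\label{sec:prior}

\subsection{Descriptions of $\D$}

The formulation of Balas \cite{Balas} describes $\D$ with $O(nd)$ additional variables and inequalities. Without additional variables, we have the following result, whose case $n=1$ is from \cite{QL1}.

\begin{theorem}[{\cite[Theorems 12 and 25]{QL2}}]\label{thm:QL}
Within $\mathcal H$, the polytope $\D$ is described by $z\geq0$ and at most $\binom{n+d-1}{n}$ inequalities of type \eqref{eq:support}.
\end{theorem}

\begin{corollary}\label{cor:upper}
For every integer $\rho\in[d]$, there is a nested formulation with gap at most $\rho$, with $w=2$ and $q=0$, and of size at most $d\binom{n+\lceil d/\rho\rceil-1}{n}$.
\end{corollary}

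\begin{proof}
Partition $[d]$ into $\rho$ blocks of size at most $\lceil d/\rho\rceil$. For a block $B$, let $x^B$ agree with $x$ on $B$ and vanish elsewhere. We require $(x^B,z)\in\D$, using Theorem~\ref{thm:QL} in dimension $|B|$. Each inequality takes $|B|$ atoms $(g,g')\mapsto g+|g'|$. These requirements are valid for $\D$, and their average gives $(x/\rho,z)\in\D$.
\end{proof}

For $\rho=1$, this size is at most $\binom{n+d}{n}^2$. For $n=d$, it is at most $d\,2^{O((d/\rho)\log2\rho)}$.

\subsection{Lower bounds in related models}

Conforti, Di Summa and Faenza \cite{CDF} prove that polynomial-size \emph{linear} formulations for a union of two polytopes can require $\Omega(d)$ additional variables. Their proof counts facets, so it does not apply to nested formulations.

Nested formulations include tropical circuits and input-convex neural networks. Exponential bounds for tropical circuits go back to Jerrum and Snir \cite{JS}. Hertrich and Loho \cite{HL} bound the size of piecewise-linear input-convex networks from below by extension complexity, which is polynomial for $\D$. The closest result that we know is by Hertrich and Stargalla \cite{HSt}. They prove exponential bounds for circuits built from maxima, sums and positive scalings, for instance for computing the maximum weight of a directed spanning tree. In the Boolean setting, Oliveira and Pudl\'ak \cite{OP} separate monotone circuits from linear programs superpolynomially. Our setting differs in that no function is prescribed, only an approximation of a feasible set, and in that we allow arbitrary convex atoms and additional variables.

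Our proofs borrow their plan from lower bounds for resolution \cite{BP}: a random choice makes every step of a short derivation local, and local steps cannot refute the pigeonhole principle on an expander. For the second part, we use the matching game of Ben-Sasson and Galesi \cite{BG} and Atserias \cite{Ats}.

\section{Lower bounds for nested formulations}\label{sec:main}

We use an expander to construct points that violate an inequality \eqref{eq:support} by a large factor. In \S\ref{sec:crit}, we give a condition under which a formulation fails to cut off such a point. In \S\ref{sec:two} and \S\ref{sec:general}, we verify the condition for two random choices of the point.

\subsection{A criterion for a point to survive}\label{sec:crit}

\begin{lemma}[proof in Appendix \ref{app:exp}]\label{lem:exp}
Let $\gamma\geq1$ and $m\geq\max\{16,4\gamma\}$ be integers, and let $\Delta:=14\gamma$. There is a bipartite graph $\Gamma$ with parts $I$ and $K$ of size $m$, with all degrees between $1$ and $\Delta$, such that $|\Gamma(S)|\geq\min\{2\gamma|S|,m/4\}$ for all $S\subseteq I$.
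\end{lemma}

Fix such a graph, and let $\mu:=m/16$. Replace each $i\in I$ by $\gamma$ \emph{pigeons}, each having the neighbors of $i$. Let $J$ be the set of these $\gamma m$ pigeons, and let $i(j)$ be the node from which pigeon $j$ comes. Then
\begin{equation}\label{eq:expand}
|\Gamma(S)|\geq2|S|\qquad\text{for all }S\subseteq J\text{ with }|S|\leq2\mu .
\end{equation}
An \emph{assignment} is a map $\psi:J\to K$ with $\psi(j)\in\Gamma(j)$ for all $j$. For $X\subseteq K$, we call it \emph{$X$-good} if each node of $X$ receives at most one pigeon, and every set of at most $\mu$ pigeons that are not sent to $X$ can be matched into $K\setminus X$. Two assignments \emph{agree on $X$} if each node of $X$ receives the same pigeons under both.

\begin{lemma}[after \cite{BG,Ats}; proof in Appendix \ref{app:game}]\label{lem:game}
Let $X\subseteq X'\subseteq K$.
\begin{enumerate}[label=\rm(\roman*),itemsep=0pt]
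\item Every $X'$-good assignment is $X$-good, and every assignment is $\varnothing$-good.
\item If $|X'|\leq\mu$, then every $X$-good assignment agrees on $X$ with some $X'$-good assignment.
\end{enumerate}
\end{lemma}

Now consider a nested formulation and a finite set $V\subseteq\Rl$. For each $p\in V$, fix $y^p$ such that $(p,y^p)$ is feasible. By evaluating at these points, we regard functions of $(x,z,y)$ as vectors in $\R^V$. Let $\A\subseteq\R^V$ be the space of affine functions of $(x,z)$ alone. For $v\in[s]$, let
\[
W_v:=\operatorname{span}\{1,\ y_1,\ldots,y_q,\ f_v,\ g_{v1},\ldots,g_{vw_v}\}\subseteq\R^V,
\qquad\text{so that}\quad \dim W_v\leq w+q+2 .
\]
These spaces are fixed before any of the random choices below.

A \emph{placement} of $\Gamma$ identifies $I$ with a subset of $[d]$ and $K$ with a subset of $N_0$, and it specifies positive numbers $\tau_i$ and $\sigma_k$. We require that $\sigma_k/a^k_i=\tau_i$ and $o_k,p_{ki}\in V$ for every edge $ki$. For $h\in\R^V$ and an edge $ki$, let
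\[
\partial_{ki}h:=\sigma_k\big(h(p_{ki})-h(o_k)\big).
\]
If $\ell$ is an affine function of $(x,z)$, then $\partial_{ki}\ell=\ell(\tau_i\e_i,0)$, which does not depend on $k$. Given weights $\omega\in\R^V_+$, we define
\[
\xi^\circ:=\Big(\gamma\sum_{i\in I}\tau_i\e_i,\ \sum_{k\in K}\sigma_k\e_k\Big),\qquad
\xi^*=(x^*,z^*):=\xi^\circ+\sum_{p\in V}\omega_p\,p,\qquad
\bar\xi:=\frac{\xi^*}{z^*(N_0)}\in\mathcal H .
\]
We say that $h\in\R^V$ is \emph{$\omega$-bounded} if $h\geq0$ and $\omega_ph(p)\leq1$ for all $p\in V$.

\begin{lemma}\label{lem:crit}
Let $0<\delta<1/(5s^2\gamma m)$. Suppose that the following hold for every $v\in[s]$.
\begin{enumerate}[label=\rm(\Alph*),itemsep=0pt]
\item For every $\omega$-bounded $h\in W_v+\A$, there is a set $X\subseteq K$ with $|X|\leq\mu/3$ such that $|\partial_{ki}h-\partial_{li}h|\leq\delta$ for all $i\in I$ and $k,l\in\Gamma(i)\setminus X$.
\item For every $\omega$-bounded $h\in W_v$, at most $\mu/3$ nodes $k\in K$ have $\sigma_kh(o_k)>\delta$.
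\end{enumerate}
Then $\bar\xi\in\Rl$.
\end{lemma}

\begin{proof}
Suppose that $\bar\xi\notin\Rl$.

\smallskip\noindent\underline{Step 1: a linear certificate.}
Consider the following linear system in $y\in\R^q$ and $\pi_1,\ldots,\pi_s\in\R^V_+$:
\begin{align*}
&\langle\pi_v,g\rangle=g(\bar\xi,y)&&\text{for }g=1\text{ and for each affine argument }g\text{ of }f_v,\\
&\langle\pi_u,f_u\rangle\leq\langle\pi_v,f_u\rangle&&\text{for each argument }f_u\text{ of }f_v .
\end{align*}
A solution would satisfy $f_v(\bar\xi,y)\leq\langle\pi_v,f_v\rangle$ for all $v$. Indeed, by induction on $v$, monotonicity, and Jensen's inequality,
\[
f_v(\bar\xi,y)\leq\varphi_v\big(\langle\pi_v,g_{v1}\rangle,\ldots,\langle\pi_v,g_{vw_v}\rangle\big)\leq\langle\pi_v,f_v\rangle .
\]
The right-hand side is finite, and it is nonpositive for $v\in C$. So $(\bar\xi,y)$ would be feasible. Hence the system has no solution.

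By the Farkas Lemma, there are linear combinations $\ell_v$ of $1$ and the affine arguments of $f_v$, and numbers $\lambda_{vu}\geq0$ (zero unless $f_u$ is an argument of $f_v$), such that
\[
\sum_v\Big(\langle\pi_v,\ell_v\rangle-\ell_v(\bar\xi,y)+\sum_u\lambda_{vu}\langle\pi_u-\pi_v,f_u\rangle\Big)>0
\qquad\text{for all }\pi\geq0\text{ and all }y .
\]
Let $\Lambda_u:=\sum_v\lambda_{vu}$. The coefficient vector of $\pi_v$ is
\[
b_v:=\ell_v+\Lambda_vf_v-\textstyle\sum_u\lambda_{vu}f_u\in W_v,
\]
and it must be nonnegative. Taking $\pi=0$, we see that the affine function $\ell:=\sum_v\ell_v$ does not depend on $y$, and that $\ell(\bar\xi)<0$. On $V$, we have $\ell=\sum_vb_v\geq0$. Because $\ell(\xi^\circ)+\sum_p\omega_p\ell(p)<0$, we can scale the multipliers so that $\ell(\xi^\circ)=-1$. Then $\ell$ is $\omega$-bounded.

\smallskip\noindent\underline{Step 2: building $\ell$ by small steps.}
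For $u,v\in[s]$, let $\theta_{vu}:=\lambda_{vu}/\Lambda_u$ and $\theta_{s+1,u}:=0$ if $\Lambda_u>0$. If $\Lambda_u=0$, let $\theta_{vu}:=0$ and $\theta_{s+1,u}:=1$. In both cases, $\sum_{v>u}\theta_{vu}=1$. Set $b_{s+1}:=0$ and $W_{s+1}:=W_1$. For $v\in[s+1]$ and $0\leq t<v$, define recursively
\[
h_{v,t}:=b_v+\textstyle\sum_{u\leq t}\theta_{vu}h_u,\qquad h_v:=h_{v,v-1}.
\]
These vectors are nonnegative. Summing the definitions of $h_1,\ldots,h_t$ gives
\[
\ell=h_t+\sum_{v>t}b_v+\sum_{u<t}\sum_{v>t}\theta_{vu}h_u\qquad\text{for }t\in[s+1].
\]
Therefore $h_{s+1}=\ell$, and $0\leq h_{v,t}\leq h_v\leq\ell$. So every $h_{v,t}$ is $\omega$-bounded.

For $v\in[s]$, we have $h_v-\Lambda_vf_v=\ell_v+\sum_u\theta_{vu}(h_u-\Lambda_uf_u)$. By induction, $h_v-\Lambda_vf_v$ is an affine function of $(x,z,y)$. Moreover, for $v\in[s+1]$, we have $\theta_{vu}>0$ only if $f_u$ is an argument of $f_v$ or $\Lambda_u=0$. Hence $h_{v,t}\in W_v+\A$. For each vector $h$ among the $h_{v,t}$, we can therefore fix a set $X(h)$ as in (A).

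\smallskip\noindent\underline{Step 3: a nearly superadditive value.}
For an assignment $\psi$, define the linear functional
\[
E_\psi(h):=\sum_{k\in K}\sigma_kh(o_k)+\sum_{j\in J}\partial_{\psi(j)\,i(j)}h .
\]
For $h$ among the $h_{v,t}$, let $\Psi(h)$ be the minimum of $E_\psi(h)$ over all $X(h)$-good $\psi$. Such $\psi$ exist by Lemma~\ref{lem:game}. Every assignment has $E_\psi(\ell)=\ell(\xi^\circ)$, so $\Psi(\ell)=-1$. Let $\eta:=\gamma m\delta$. By the choice of $X(h)$,
\begin{equation}\label{eq:agree}
|E_\psi(h)-E_{\psi'}(h)|\leq\eta\qquad\text{whenever }\psi\text{ and }\psi'\text{ agree on }X(h).
\end{equation}

First, we claim that $\Psi(b_v)\geq-2\eta$. Let $\psi$ attain $\Psi(b_v)$, and let $Y:=\{k\in K:\sigma_kb_v(o_k)>\delta\}$. By (B) and Lemma~\ref{lem:game}(ii), some $(X(b_v)\cup Y)$-good $\psi'$ agrees with $\psi$ on $X(b_v)$. We have $b_v\geq0$, and each node of $Y$ receives at most one pigeon. So
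\[
E_{\psi'}(b_v)\geq\sum_{k\in K}\sigma_kb_v(o_k)\big(1-|\psi'^{-1}(k)|\big)\geq-\delta|J|=-\eta ,
\]
and the claim follows from \eqref{eq:agree}.

Second, we claim that $\Psi(h_{v,t})\geq\Psi(h_{v,t-1})+\theta_{vt}\Psi(h_t)-\eta$ for $1\leq t<v$. Let $\psi$ attain $\Psi(h_{v,t})$. The set $X':=X(h_{v,t})\cup X(h_{v,t-1})\cup X(h_t)$ has at most $\mu$ elements, so some $X'$-good $\psi'$ agrees with $\psi$ on $X(h_{v,t})$. By Lemma~\ref{lem:game}(i),
\[
E_{\psi'}(h_{v,t})=E_{\psi'}(h_{v,t-1})+\theta_{vt}E_{\psi'}(h_t)\geq\Psi(h_{v,t-1})+\theta_{vt}\Psi(h_t),
\]
and again the claim follows from \eqref{eq:agree}.

Together, the claims give $\Psi(h_v)\geq\sum_{u<v}\theta_{vu}\Psi(h_u)-(v+1)\eta$. We sum over $v\in[s+1]$. The terms $\Psi(h_u)$ with $u\leq s$ cancel, and we are left with
\[
-1=\Psi(h_{s+1})\geq-\tfrac12(s+1)(s+4)\eta\geq-5s^2\eta>-1,
\]
a contradiction.
\end{proof}

\subsection{Two coefficient values}\label{sec:two}

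Let $\rho\geq1$, $\gamma:=\lceil33\rho\rceil$, and $m:=\lfloor\nu/2\rfloor$, and suppose that $m\geq4\gamma$. Take $\Gamma$ from Lemma~\ref{lem:exp}. We form $\Gamma^+$ by giving each $i\in I$ a new private neighbor $i'$, and we let $K^+:=K\cup\{i':i\in I\}$. We identify $I$ with a subset of $[d]$ and $K^+$ with a subset of $N_0$. We set $a^k_i:=1$ for the edges of $\Gamma^+$, and we choose the other coefficients later. Let $V$ consist of the points $o_k$ and $p_{ki}$ for the edges $ki$ of $\Gamma^+$.

\begin{proposition}\label{prop:hall}
There is an absolute constant $c_0>0$ with the following property. Suppose that a nested formulation has $V\subseteq\Rl$, $w+q\leq c_0m/(\rho\log2\rho)$, and $s\leq2^{c_0m/\rho}$. Then there are a set $S\subseteq I$ and a point $(x,z)\in\Rl$ with $x\geq0$ and
\[
x(S)>\rho\,\big(z(\Gamma^+(S))+2^{-6m}\big).
\]
\end{proposition}

\begin{proof}
We use the placement with all $\sigma_k=\tau_i=1$, and we also write $\partial_{i'i}h:=h(p_{i'i})-h(o_{i'})$. Let $\delta:=2^{-5m}$. For $c_0\leq1$, we have $s\leq2^m$, and so $\delta<1/(5s^2\gamma m)$.

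Choose a random set $Z\subseteq K^+$ that contains each $k\in K$ with probability $1/\Delta$ and each $i'$ with probability $1/2$, independently. Let $\omega_p:=4/\delta$ for the points $o_k,p_{ki}\in V$ with $k\in Z$, and let $\omega_p:=0$ otherwise. Every $\omega$-bounded $h$ then satisfies
\begin{equation}\label{eq:small}
h(o_k)\leq\delta/4\quad\text{and}\quad|\partial_{ki}h|\leq\delta/4\qquad\text{for all edges }ki\text{ of }\Gamma^+\text{ with }k\in Z .
\end{equation}

For (A), let $T(h)$ be the set of edges $ki$ of $\Gamma$ with $|\partial_{ki}h-\partial_{i'i}h|>\delta/2$. This set does not change when we add an element of $\A$ to $h$. The nodes of $K$ met by $T(h)$ can serve as $X$, provided that there are at most $\mu/3$ of them. If $h$ is $\omega$-bounded, then by \eqref{eq:small}, no edge $ki\in T(h)$ has $\{k,i'\}\subseteq Z$.

Fix a set $T$ of edges that meets more than $\mu/3$ nodes of $K$, and keep one edge at each of these nodes. We obtain disjoint stars with centers in $I$. Consider a star with center $i$ and $\kappa\leq\Delta$ leaves. The probability that $Z$ contains both $i'$ and a leaf is $\frac12(1-(1-1/\Delta)^\kappa)\geq\kappa/(4\Delta)$. These events are independent for different stars. So the probability that no edge $ki\in T$ has $\{k,i'\}\subseteq Z$ is at most $e^{-\mu/(12\Delta)}$.

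For (B), let $Y(h):=\{k\in K:h(o_k)>\delta\}$. If $h$ is $\omega$-bounded, then $Y(h)$ misses $Z$. A fixed set of more than $\mu/3$ nodes of $K$ misses $Z$ with probability at most $e^{-\mu/(3\Delta)}$.

Let $r:=3c_0m/(\rho\log2\rho)\geq w+q+2$. As $h$ ranges over $W_v$, each of $T(h)$ and $Y(h)$ is determined by a pattern of at most $2\Delta m$ affine functions. By \eqref{eq:patterns} and $\Delta\leq476\rho$, the probability that (A) or (B) fails for some $v$ is at most
\[
2s\Big(\frac{2e\Delta m}{r}\Big)^{r}e^{-m/(192\Delta)}
\leq\exp\Big(\big(O(c_0\log\tfrac1{c_0})-10^{-5}\big)\frac m\rho\Big).
\]
Here we used $m/\rho\geq1/c_0$, which follows from $w\geq1$. For a small enough $c_0$, the probability is less than $1/15$.

Let $S:=\{i\in I:\Gamma^+(i)\cap Z=\varnothing\}$. Each $i$ is in $S$ with probability at least $\frac12(1-1/\Delta)^\Delta\geq\frac18$. Because $|S|\leq m$, we have $|S|\geq m/16$ with probability at least $1/15$. So for some $Z$, this holds together with (A) and (B), and Lemma~\ref{lem:crit} gives $\bar\xi\in\Rl$. Finally, $x^*\geq0$, and
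\[
x^*(S)\geq\frac{\gamma m}{16}>2\rho m,\qquad z^*(\Gamma^+(S))\leq m,\qquad
z^*(N_0)\leq m+\frac4\delta(\Delta+3)m\leq2^{6m}m .
\]
So $\bar\xi$ is the required point.
\end{proof}

\begin{theorem}\label{thm:gap}
There is an absolute constant $c>0$ such that for all $n,d\geq1$ and $\rho\geq1$, there are generalized cross polytopes with all $a^k_i\in\{1,8^\nu\}$ for which the following holds. Every nested formulation with gap at most $\rho$ and $w+q\leq c\nu/(\rho\log2\rho)$ has size at least $2^{c\nu/\rho}$.
\end{theorem}

\begin{proof}
Let $c:=\min\{c_0/3,1/408\}$. Because $w\geq1$, there is nothing to prove unless $c\nu\geq\rho$. In that case $m\geq\nu/3\geq4\gamma$, so the construction above applies. Set all remaining coefficients to $8^\nu\geq2^{6m}$. With $\alpha$ the indicator vector of $S$, inequality \eqref{eq:support} shows that $x(S)\leq z(\Gamma^+(S))+2^{-6m}$ on $\D$. By Proposition~\ref{prop:hall}, a smaller formulation with $\D\subseteq\Rl$ contains a point $(x,z)$ with $(x/\rho,z)\notin\D$.
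\end{proof}

\begin{corollary}
For all constants $\beta,w,q$, there is an $\varepsilon>0$ such that for all large $n=d$, some instance has no nested formulation of size at most $d^\beta$ and arity $w$, with $q$ additional variables and gap at most $\varepsilon d/\log d$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:gap} with $\rho:=\varepsilon d/\log d$, where $c/\varepsilon>\max\{\beta,w+q\}$.
\end{proof}

For exact descriptions, large coefficients are not needed.

\begin{theorem}\label{thm:small}
There is an absolute constant $c>0$ such that for all $n,d\geq1$, there are generalized cross polytopes with all $a^k_i\in\{1,2\}$ for which every nested formulation with $\Rl=\D$ and $w+q\leq c\nu$ has size at least $2^{c\nu}$.
\end{theorem}

\begin{proof}
Take $c$ as in the proof of Theorem~\ref{thm:gap}, and use the construction with $\rho=1$. Choose a coordinate $i_0\in[d]\setminus I$. Set $a^k_{i_0}:=1$ for all $k$, and set all remaining coefficients to $2$. For $S\subseteq I$, inequality \eqref{eq:support} shows that
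\[
x_{i_0}+x(I)+x(S)\leq1+z(\Gamma^+(S))\qquad\text{on }\D .
\]
In a formulation of $\D$, substitute $1-x(I)$ for $x_{i_0}$. This does not change $s$, $w$ or $q$. The new formulation contains $V$, because $(\e_{i_0},\e_k)$ and $p_{ki}$ are in $\D$. All of its points satisfy $x(S)\leq z(\Gamma^+(S))$ for all $S\subseteq I$. By Proposition~\ref{prop:hall}, $s>2^{c_0m}\geq2^{c\nu}$.
\end{proof}

\begin{remark}
For the instances of Theorem~\ref{thm:small} with $n=d$, none of the restrictions of the model can be dropped.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item One atom of arity $2d$ describes $\D$.
\item The network of Proposition~\ref{prop:flow} has $O(d)$ arcs. So $\D$ has a linear formulation with $O(d)$ inequalities and $O(d)$ additional variables.
\item Hertrich and Sering \cite{HSe} show that a maximum flow in a fixed network can be computed from the capacities by a ReLU network of polynomial size. By Proposition~\ref{prop:flow}, $\D$ therefore has a polynomial-size description by nested absolute values, if we give up the requirement that atoms be nondecreasing.
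\end{enumerate}
\end{remark}

\subsection{The optimal exponent for general $n$ and $d$}\label{sec:general}

When $n$ and $d$ have different orders of magnitude, $2^{c\nu}$ is far below the bound of Corollary~\ref{cor:upper}. To close this distance, we build one instance that contains many placements of $\Gamma$, at many scales.

\begin{theorem}\label{thm:tight}
For every $\rho\geq1$, there is a $c=c(\rho)>0$ such that for all $n,d\geq1$, there are generalized cross polytopes, with rational data of encoding length polynomial in $n+d$, for which the following holds. Every nested formulation with gap at most $\rho$ and $w+q\leq c\nu$ has size at least $\binom{n+d}{n}^{c}$.
\end{theorem}

\begin{proof}
Implicit constants in this proof depend only on $\rho$. Let $\nu':=\max\{n,d\}$, $\gamma:=\lceil4\rho\rceil$, $\Delta:=14\gamma$, and
\[
L_0:=\lceil(48e\Delta^7)^2\rceil,\qquad m:=\lfloor\nu/(4L_0)^\Delta\rfloor,\qquad L:=\lceil L_0(\nu'/\nu)^{1/\Delta}\rceil .
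\]
Then $m(2L)^\Delta\leq\nu'$. Because $w\geq1$, we may assume that $c\nu\geq1$. For small $c$, we then have $m\geq\max\{16,4\gamma\}$ and $m=\Omega(\nu)$. Take $\Gamma$ from Lemma~\ref{lem:exp}, and let
\[
\delta:=1/(6\gamma m\,4^{n+d}),\qquad M:=(\Delta+1)/\delta .
\]

\noindent\underline{The instance.}
If $n\leq d$, we call the nodes of $K$ \emph{hubs} and the nodes of $I$ \emph{links}. Otherwise, we exchange these names. For each link, fix one neighbor as its \emph{anchor}. A \emph{labeling} $t$ gives each hub a label in $[L]$, and it gives each link the label of its anchor. The \emph{type} of a link is the list of the differences between the labels of its neighbors and its own label. A link has at most $(2L)^\Delta$ possible types.

We reserve one index for each hub, and one index for each pair of a link and a possible type. These indices are taken from $[d]$ for nodes of $I$ and from $N_0$ for nodes of $K$. There is room, because $m\leq\nu$ and $m(2L)^\Delta\leq\nu'$. In this way, each labeling identifies $I$ with a subset of $[d]$ and $K$ with a subset of $N_0$. Under this identification, we set
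\[
a^k_i:=M^{t_k-t_i}\qquad\text{for each edge }ki .
\]
Different labelings do not conflict, because the type of the link determines $t_k-t_i$. All other coefficients are $M^L$. The encoding length is polynomial, because $L\leq\nu'$ and $\log M=O(n+d)$.

Consider a formulation with $\D\subseteq\Rl$, $w+q\leq c\nu$, and $s<\binom{n+d}{n}^c$. Then $s\leq2^{n+d}$, so $\delta<1/(5s^2\gamma m)$. Let $V$ consist of all $o_k$ and $p_{ki}$ with $k\in N_0$ and $i\in[d]$. Each labeling gives a placement, with $\sigma_k:=M^{t_k}$ and $\tau_i:=M^{t_i}$. We give weight $\sigma_k$ to $o_k$ for $k\in K$, weight $\sigma_k/\Delta$ to $p_{ki}$ for each edge $ki$, and weight zero to the other points of $V$.

Then $x^*_i\geq\gamma\tau_i$ on $I$, $z^*_k\leq3\sigma_k$ on $K$, and $z^*$ vanishes outside $K$. Also, $\sigma_k/a^k_i\leq\tau_i$ for all $k\in K$ and $i\in I$, adjacent or not. In \eqref{eq:support}, take $\alpha_i:=1/\tau_i$ on $I$ and $\alpha_i:=0$ elsewhere. At $\xi^*$, the left-hand side is at least $\gamma m\geq4\rho m$, and the right-hand side is at most $3m$. So if $\bar\xi\in\Rl$, the formulation does not have gap at most $\rho$. By Lemma~\ref{lem:crit}, it remains to find a labeling for which (A) and (B) hold.

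\smallskip\noindent\underline{Critical nodes.}
For $i\in I$, $h\in\R^V$, and a labeling $t$, let
\[
A_i(h,t):=\max_{k,l\in\Gamma(i)}|\partial_{ki}h-\partial_{li}h|,\qquad
B_i(h,t):=\max_{k\in\Gamma(i)}\sigma_k|h(o_k)| .
\]
For $Q\in\{A,B\}$, let $S_Q(h,t):=\{i\in I:\delta<Q_i(h,t)\leq M\delta\}$. We call its elements \emph{critical}. If $h$ is $\omega$-bounded, then $\sigma_kh(o_k)\in[0,1]$ and $\partial_{ki}h\in[-1,\Delta]$. Hence $Q_i(h,t)\leq\Delta+1=M\delta$, and so $Q_i(h,t)\leq\delta$ unless $i$ is critical. Moreover, $A_i(h,t)$ does not change when we add an element of $\A$ to $h$. Therefore, it suffices to find $t$ such that
\begin{equation}\label{eq:few}
|S_Q(h,t)|\leq\mu/(3\Delta)\qquad\text{for all }v\in[s],\ h\in W_v,\ Q\in\{A,B\}.
\end{equation}
Indeed, $\Gamma(S_A(h,t))$ then serves as $X$ in (A), and $\Gamma(S_B(h,t))$ contains the nodes counted in (B).

\smallskip\noindent\underline{A random labeling.}
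Choose the labels of the hubs independently and uniformly, and fix $h$ and $Q$. Let $H_i$ be the set of hubs at distance at most $2$ from $i$, so that $|H_i|\leq\Delta^2$. The value $Q_i(h,t)$ depends only on the labels on $H_i$. Suppose that we add the same integer $\zeta$ to all of these labels, staying within $[L]$. The indices representing $i$ and its neighbors do not change, and $Q_i(h,t)$ is multiplied by $M^\zeta$. So in each class of labelings of $H_i$ that differ by constants, at most one makes $i$ critical. Each class contains a labeling whose least label is $1$, so there are at most $|H_i|L^{|H_i|-1}$ classes. Thus $i$ is critical with probability at most $\Delta^2/L$.

Each $H_i$ meets at most $\Delta^4$ of these sets, including itself. So if more than $\mu/(3\Delta)$ nodes are critical, then $\kappa:=\lceil m/(48\Delta^5)\rceil$ of them have pairwise disjoint sets $H_i$. By independence, this has probability at most
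\[
\binom m\kappa\Big(\frac{\Delta^2}{L}\Big)^{\kappa}\leq\Big(\frac{48e\Delta^7}{L}\Big)^{\kappa}\leq L^{-\kappa/2}.
\]

Now let $h$ range over $W_v$. Over all $i$ and $t$, the definitions of the $Q_i(h,t)$ involve at most $m\Delta^2L^{\Delta^2}$ linear functions of $h$, and each is compared with $\pm\delta$ and $\pm M\delta$. So the entire map $t\mapsto S_Q(h,t)$ is determined by a pattern of at most $F:=4m\Delta^2L^{\Delta^2}$ affine functions. By \eqref{eq:patterns} with $r:=3c\nu\geq w+q+2$, the number of such maps is at most $(eF/r)^r\leq L^{O(c\log(1/c))\nu}$. The number of pairs $(v,Q)$ is
\[
2s\leq2(2e\nu'/\nu)^{c\nu}\leq L^{(\Delta+1)c\nu}.
\]
Hence \eqref{eq:few} fails with probability at most $L^{O(c\log(1/c))\nu-\kappa/2}$. Because $\kappa=\Omega(\nu)$, this is less than $1$ for a small enough $c$.
\end{proof}

By Corollary~\ref{cor:upper}, for fixed $\rho$ and $2\leq w\leq c\nu-q$, the worst-case minimum size is therefore $\binom{n+d}{n}^{\Theta(1)}$. For example, when $n$ is large and $d\geq n^2$, it is $d^{\Theta(n)}$.

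\section{Outlook}\label{sec:outlook}

Our bounds are asymptotic and their constants are very small, so they say nothing about instances of the sizes tested in \cite{QL1}. We leave open:
(i) whether the exponent $c$ in Theorem~\ref{thm:tight} can be taken close to $1$ for exact descriptions with $w=2$ and $q=0$;
(ii) whether the factor $\log2\rho$ that separates the exponents of Theorem~\ref{thm:gap} and Corollary~\ref{cor:upper} for $n=d$ can be removed; and
(iii) whether some fixed gap $\rho>1$ requires exponential size when the coefficients $a^k_i$ lie in a fixed finite set.

\appendix

\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}

\begin{proof}
Let $\Gamma$ be the union of $\Delta$ independent, uniformly random perfect matchings between $I$ and $K$. Let $1\leq j\leq m/(4\gamma)$ and $u:=2\gamma j\leq m/2$. The probability that some $j$-subset of $I$ has all of its neighbors in some $u$-subset of $K$ is at most
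\[
\binom mj\binom mu\Big(\frac um\Big)^{\Delta j}\leq\Big(\frac{em}u\Big)^{2u}\Big(\frac um\Big)^{7u}\leq\Big(\frac{e^2}{32}\Big)^{u}<4^{-u}.
\]
The sum over $j$ is less than $1$. So for some $\Gamma$, we have $|\Gamma(S)|\geq2\gamma|S|$ whenever $|S|\leq m/(4\gamma)$. A larger set has a subset of size $\lfloor m/(4\gamma)\rfloor\geq m/(8\gamma)$, and hence it has at least $m/4$ neighbors.
\end{proof}

\section{Proof of Lemma \ref{lem:game}}\label{app:game}

\begin{proof}
(i) Let $\psi$ be $X'$-good, and consider at most $\mu$ pigeons that are not sent to $X$. Those sent to $X'$ are matched by $\psi$ into $X'\setminus X$, and the others can be matched into $K\setminus X'$. So $\psi$ is $X$-good. Every assignment is $\varnothing$-good by \eqref{eq:expand} and Hall's Theorem.

(ii) Let $\psi$ be $X$-good, and let $U$ be the set of pigeons that it does not send to $X$. Choose $S_0\subseteq U$ of maximum cardinality subject to
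\[
|S_0|\leq2\mu\qquad\text{and}\qquad|\Gamma(S_0)\setminus X'|\leq|S_0| .
\]
The empty set satisfies these conditions. By \eqref{eq:expand}, $2|S_0|\leq|X'|+|S_0|$, and so $|S_0|\leq\mu$. Let $X'':=X'\cup\Gamma(S_0)$. Every nonempty $S\subseteq U\setminus S_0$ with $|S|\leq\mu$ has $|\Gamma(S)\setminus X''|>|S|$, because otherwise $S_0\cup S$ would contradict the choice of $S_0$.

We define $\psi'$ as follows. Outside $U$, it equals $\psi$. On $S_0$, it is a matching into $K\setminus X$, which exists because $\psi$ is $X$-good. It sends each pigeon of $U\setminus S_0$ to a neighbor outside $X''$, which exists because $\mu\geq1$. Then $\psi'$ agrees with $\psi$ on $X$, each node of $X''$ receives at most one pigeon, and the pigeons not sent to $X''$ are exactly those of $U\setminus S_0$. By Hall's Theorem, $\psi'$ is $X''$-good, and by (i), it is $X'$-good.
\end{proof}

\end{document}
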